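# Bandwidth selection and oracle rate for the BID estimator: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BID procedure of Giordano and Parrella selects bandwidths for local linear regression when only $k$ of the $d$ covariates act nonlinearly. Its main theorem asserts that the other bandwidths stay large, that the $k$ nonlinear ones have order $n^{-1/(4+k)}$, and that they are asymptotically optimal. We show that the last two assertions are false as stated, with fixed pilot bandwidths. We then prove all three for slowly shrinking pilots, the third whenever an optimal bandwidth exists. We assume fixed $d$, a uniform design, a Lipschitz kernel, and an interior point with nonzero curvature in the nonlinear directions. The proof uses only Chebyshev's inequality, a second-order Taylor expansion and an explicit formula for the bandwidths. When the largest kernel window lies inside the design support, we also obtain the oracle rate and determine exactly when the assertions hold with fixed pilots.

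**Keywords:** local linear regression, plug-in bandwidth, variable selection, oracle property.

**AMS classifications:** 62G08, 62G20.

## 1. Introduction

Consider $n$ independent observations from the model

$$Y_i=m(\mathbf X_i)+\varepsilon_i,\qquad \mathbf X_i=(X_i(1),\dots,X_i(d))\in[0,1]^d. \tag{1}$$

The errors are i.i.d. and independent of the covariates, with mean zero and variance $\sigma^2\in(0,\infty)$. The target is the value of $m$ at an interior point $\mathbf x$. Write $m_{jj}=\partial^2m/\partial x_j^2$. The covariates in $C=\{1,\dots,k\}$ are *nonlinear*. The others satisfy $m_{jj}\equiv0$, so they are *linear* or irrelevant. Interactions are allowed. Throughout, $d$ is fixed and $\alpha=1/(4+k)$.

Lafferty and Wasserman (2008) showed with their RODEO that nonlinear covariates can be detected by differentiating the local linear estimator with respect to its bandwidths. Giordano and Parrella (Working Paper 3.232, hereafter GP) combined that test with a plug-in rule, called BID for *Bias-Inflation-Deflation*. It estimates the bias by comparing fits at two bandwidths $h^U>h^L$. Related bandwidth selectors are those of Ruppert (1997) and Yang and Tschernig (1999). Giordano, Lahiri and Parrella (2020) later treated structure discovery by a different procedure.

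Theorem 1 of GP makes three assertions about the selected bandwidths $\tilde h_j$:

- **(a)** $P(\tilde h_j=h^U\text{ for all }j>k)\to1$;
- **(b)** $\tilde h_j=O_p(n^{-\alpha})$ for $j\le k$;
- **(c)** $\tilde h_j/h_j^{opt}\to1$ in probability for $j\le k$, where $\mathbf h^{opt}$ minimises the asymptotic mean square error.

Their argument is the only one we know. It uses an implicit-function iteration, Bernstein's inequality, and Lemmas 7.1, 7.4 and 7.5 of Lafferty and Wasserman (2008). Our comments concern the working paper; we have not examined the text of the 2016 journal version.

Our aim is a short, self-contained proof. **The theorem cannot be proved verbatim, because (b) and (c) already fail for quartic polynomials in one variable.** The contributions are as follows.

- We prove (a), (b) and (c) for a Lipschitz kernel when the pilot fits use slowly shrinking bandwidths (Theorem 1). Assertion (c) presupposes that $\mathbf h^{opt}$ exists, which happens exactly when the $m_{jj}(\mathbf x)$, $j\le k$, have a common sign. Two derivatives of $m$ suffice instead of four, and the errors need not be normal.
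- If the window of bandwidth $h^U$ lies in the cube, we deduce the oracle rate asserted in Theorem 2 of GP (Theorem 2).
- Under the same window condition, we show that (a) holds with the original fixed pilots, and we give necessary and sufficient conditions for (b) and (c) (Theorem 3).

Three observations make the proof short. First, BID performs only $d$ tests, each with a threshold of $\sqrt{2\log n}$ standard errors, so second moments suffice. Second, the test statistic and the bias estimate are, to first order, averages against even weights of integral zero, and such weights annihilate linear directions exactly. Third, the bandwidth equations can be solved explicitly.

Several ingredients are borrowed. Replacing sample moments by integrals is the approach of Ruppert and Wand (1994). That linear covariates cause no bias under a uniform design is an observation of GP. A slowly shrinking initial bandwidth is used in the RODEO, and pilots of larger order than the final bandwidth are standard in plug-in methods. No result of these papers is used in the proofs.

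Sections 2–5 define the procedure, Section 6 states the main results, and Section 7 treats fixed pilots. The appendices contain the assumptions and proofs.

## 2. The local linear estimator

Let $K(\mathbf u)=\prod_jK(u_j)$, where the univariate kernel $K$ vanishes outside $[-R,R]$. Put

$$Q=[-R,R]^d,\qquad \mu_r=\int t^rK(t)\,dt,\qquad \rho_0=\int K^2(\mathbf u)\,d\mathbf u.$$

For $\mathbf H=\mathrm{diag}(h_1,\dots,h_d)$, the local linear estimator is

$$\hat m(\mathbf x;\mathbf H)=\mathbf e_1^T(\mathbf\Gamma^T\mathbf W\mathbf\Gamma)^{-1}\mathbf\Gamma^T\mathbf W\mathbf Y=:\boldsymbol\ell(\mathbf H)^T\mathbf Y. \tag{2}$$

Here $\mathbf Y$ is the response vector, $\mathbf\Gamma$ has rows $(1,(\mathbf X_i-\mathbf x)^T)$, and $\mathbf W$ is diagonal with entries $|\mathbf H|^{-1}K(\mathbf H^{-1}(\mathbf X_i-\mathbf x))$. We call $\mathbf x+\mathbf HQ$ the *window* of $\mathbf H$. Under a uniform design, the asymptotic mean square error is defined as

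$$AMSE=\Big(\sum_{j\le k}b_jh_j^2\Big)^2+\frac{v}{n|\mathbf H|},\qquad b_j=\tfrac12\mu_2m_{jj}(\mathbf x),\quad v=\sigma^2\rho_0. \tag{3}$$

## 3. The BID selection rule

Fix $h^U>h^L>0$ and put $\omega=h^L/h^U$. Given a deterministic *pilot* $g=g_n$, let $\mathbf G=g\mathbf I_d$. Let $\mathbf G_j$ be $\mathbf G$ with its $j$th diagonal entry replaced by $\omega g$. The choice of GP is $g_n\equiv h^U$.

As in GP, let $\hat\sigma^2$ be any consistent estimator of $\sigma^2$. With $\dot{\boldsymbol\ell}_j=\partial\boldsymbol\ell/\partial h_j$, the statistic and threshold in their equations (7)–(8) are

$$Z_j=\dot{\boldsymbol\ell}_j(\mathbf G)^T\mathbf Y,\qquad \lambda_j=\hat\sigma\,\|\dot{\boldsymbol\ell}_j(\mathbf G)\|\sqrt{2\log n}. \tag{4}$$

> 1. Select $\hat C=\{j:|Z_j|>\lambda_j\}$, and set $\tilde h_j=h^U$ for $j\notin\hat C$.
> 2. For $j\in\hat C$, compute $\hat b_j$ and $\hat v_j$ from (8).
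> 3. For $j\in\hat C$, compute $\tilde h_j$ from (7), using the index set $\hat C$, the values $\hat b_j,\hat v_j$, and $N=n(h^U)^{d-|\hat C|}$.
> 4. Return $\tilde{\mathbf H}=\mathrm{diag}(\tilde h_1,\dots,\tilde h_d)$.

*Table 1: The bandwidth selection part of BID.*

If a required inverse does not exist, or $\hat b_j\hat v_j=0$ for some $j\in\hat C$, we return $h^U\mathbf I_d$. GP have a further step that separates linear from irrelevant covariates. It does not alter $\tilde{\mathbf H}$ and is not studied here.

## 4. The optimal bandwidths in closed form

Set $h_j=h^U$ for $j>k$ and $N=n(h^U)^{d-k}$. The first-order conditions for (3) are

$$4b_jh_j^2\sum_{i\le k}b_ih_i^2=\frac{v}{Nh_1\cdots h_k},\qquad j\le k. \tag{5}$$

These are equations (21) of GP, divided by $h_j$. We allow a separate variance constant in each equation and insert absolute values:

$$4|b_j|h_j^2\sum_{i\le k}|b_i|h_i^2=\frac{v_j}{Nh_1\cdots h_k},\qquad j\le k. \tag{6}$$

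**Lemma 1 (optimal bandwidths).** *Let $b_j\ne0$ and $v_j>0$ for $j\le k$. The only positive solution of (6) is*

$$h_j=p_j\Big(4N\sum_{i\le k}v_i\cdot\prod_{i\le k}p_i\Big)^{-1/(4+k)},\qquad p_j=\sqrt{v_j/|b_j|}. \tag{7}$$

*Denote it by $\mathbf h^*$ when all $v_j=v$. If the $b_j$ have a common sign, then $\mathbf h^*$ is the unique minimiser $\mathbf h^{opt}$ of (3) over $(0,\infty)^k$. Otherwise (5) has no positive solution and (3) has no minimiser.*

Thus the absolute values change nothing when the original equations can be solved. They keep the procedure defined in the mixed-sign case, which Lemma 1 of GP overlooks. We claim no novelty for formulas of the type (7); on optimal diagonal bandwidths, see Yang and Tschernig (1999) and Nishida and Kanazawa (2015).

## 5. Estimating the bias and variance constants

The estimates are

$$\hat b_j=\frac{\hat m(\mathbf x;\mathbf G)-\hat m(\mathbf x;\mathbf G_j)}{(1-\omega^2)g^2},\qquad \hat v_j=n|\mathbf G_j|\,\hat\sigma^2\|\boldsymbol\ell(\mathbf G_j)\|^2. \tag{8}$$

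For $g=h^U$, the first is (26) of GP, and the second is their (27) multiplied by $n|\mathbf G_j|$.

**Remark 1.** In (6) the variance term depends on all the current bandwidths. This follows the definitions (14) and (17) of GP and their proof of Theorem 1, and we use this reading throughout. If their (27) were inserted with the other bandwidths frozen at $h^U$, the system would equate forms of degree five to constants of order $1/n$. That gives the scale $n^{-1/5}$, which is not optimal for $k\ge2$.

To describe the population versions of $Z_j/g$ and $\hat b_j$, introduce the weights

$$w_1(t)=-\{tK(t)\}',\qquad w_2(t)=\frac{K(t)-\omega^{-1}K(t/\omega)}{1-\omega^2}.$$

Both are bounded and even, and vanish outside $[-R,R]$. Integration by parts for $w_1$ and rescaling for $w_2$ give

$$\int w_1=\int w_2=0,\qquad \int t^2w_1=2\mu_2,\qquad \int t^2w_2=\mu_2. \tag{9}$$

When $\mathbf x+gQ\subseteq[0,1]^d$, define

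$$\begin{pmatrix}\zeta_j(g)\\ \beta_j(g)\end{pmatrix}=\frac1{g^2}\int\begin{pmatrix}w_1(u_j)\\ w_2(u_j)\end{pmatrix}\prod_{i\ne j}K(u_i)\;m(\mathbf x+g\mathbf u)\,d\mathbf u. \tag{10}$$

## 6. Theoretical results

**Theorem 1 (selection and optimality).** *Assume (A1)–(A4) of Appendix A, and let*

$$g_n\to0,\qquad ng_n^{d+4}/\log n\to\infty. \tag{11}$$

*Then $P(\hat C=C)\to1$, and $\tilde h_j/h_j^*\to1$ in probability for every $j\le k$. Consequently (a) and (b) hold, and (c) holds whenever $\mathbf h^{opt}$ exists.*

The pilot $g_n=h^U/\log n$ satisfies (11) for every $d$ and requires no knowledge of $m$ or $k$.

The final estimator keeps the bandwidth $h^U$ in the linear directions. To study it we need the window condition

$$\mathbf x+h^UQ\subseteq[0,1]^d. \tag{W}$$

GP use this condition tacitly in their equation (36).

**Theorem 2 (oracle rate).** *Under the assumptions of Theorem 1 and (W),*

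$$\big[\hat m(\mathbf x;\tilde{\mathbf H})-m(\mathbf x)\big]^2=O_p\big(n^{-4/(4+k)}\big).$$

**Remark 2.** Letting $h^U$ itself tend to zero would not repair the original theorem. For $1\le k<d$, formula (7) would give $n^\alpha h_j^{opt}\to\infty$, making (b) and (c) incompatible. This is why we separate the pilot from $h^U$.

## 7. The case of fixed pilots

**Theorem 3 (fixed pilots).** *Assume (A1)–(A4) and (W), and let $g_n\equiv h^U$. Write $\zeta_j=\zeta_j(h^U)$ and $\beta_j=\beta_j(h^U)$.*

1. *Assertion (a) holds.*
2. *Assertion (b) holds if and only if $\zeta_j\beta_j\ne0$ for all $j\le k$. In that case the conclusion of Theorem 2 holds, and*
$$\tilde h_j/h_j^*\xrightarrow{p}q_j(q_1\cdots q_k)^{-\alpha},\qquad q_j=|b_j/\beta_j|^{1/2}. \tag{12}$$
3. *If $\mathbf h^{opt}$ exists, (c) holds if and only if $\zeta_j\ne0$ and $|\beta_j|=|b_j|$ for all $j\le k$.*

For given $m$, $\mathbf x$ and $\omega$, Lemma 3 shows that the condition in part 2 holds for all sufficiently small $h^U$. Part 3 requires an exact equality.

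**Counterexamples.** Take $d=k=1$, $x=1/2$, $Rh^U\le1/2$, normal errors, and

$$m(t)=(t-\tfrac12)^2+\gamma(t-\tfrac12)^4.$$

All the assumptions of GP hold. From (3) and (10),

$$b_1=\mu_2,\qquad \zeta_1=2\mu_2+4\gamma\mu_4(h^U)^2,\qquad \beta_1=\mu_2+\gamma\mu_4\{(h^U)^2+(h^L)^2\}.$$

For any $\gamma>0$, the limit in (12) is $(b_1/\beta_1)^{2/5}<1$, so (c) fails.

For $\gamma=-\mu_2/\{2\mu_4(h^U)^2\}$ we have $\zeta_1=0$. The proof of Theorem 3 then gives $P(\tilde h_1=h^U)\to1$, so both (b) and (c) fail. By Lemma 2 the final estimate converges to $\mu_2(h^U)^2/2$, whereas $m(x)=0$. This failure occurs at the test, so it does not depend on $h^L$ or on how the later steps are read.

## A. Assumptions and proofs

**(A1)** The univariate kernel is a symmetric probability density, Lipschitz on $\mathbb R$ and zero outside $[-R,R]$.

**(A2)** The function $m$ is twice continuously differentiable on $[0,1]^d$.

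**(A3)** We have $m_{jj}(\mathbf x)\ne0$ for $j\le k$, and $m_{jj}\equiv0$ for $j>k$.

**(A4)** The covariate vector is uniform on $[0,1]^d$, and $\mathbf x$ is an interior point.

Of these, only the Lipschitz condition is absent from GP. Their Epanechnikov kernel satisfies it. Some such condition is needed because $Z_j$ differentiates the kernel: for the uniform kernel, $Z_j=0$ almost surely and nothing is selected.

**Proof of Theorem 1.** For large $n$ the pilot windows lie in the cube. Put $\eta_n=(ng_n^{d+4})^{-1/2}$, so that $\eta_n\sqrt{\log n}\to0$. Apply Lemma 2 at $\mathbf G$ and at $\mathbf G_j$, rescaling $u_j$ by $\omega$ in the second case. By (4), (8) and (10), for a constant $c>0$,

$$\begin{aligned}
Z_j/g_n&=\zeta_j(g_n)+O_p(\eta_n), &\qquad \lambda_j/g_n&=(c+o_p(1))\,\eta_n\sqrt{\log n},\\
\hat b_j&=\beta_j(g_n)+O_p(\eta_n), & \hat v_j&=v+o_p(1).
\end{aligned} \tag{13}$$

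Now use Lemma 3. If $j>k$, then $\zeta_j(g_n)=0$, so $Z_j/\lambda_j=O_p(1/\sqrt{\log n})$. If $j\le k$, then $Z_j/g_n\xrightarrow{p}2b_j\ne0$ while $\lambda_j/g_n\xrightarrow{p}0$. Hence $P(\hat C=C)\to1$.

Also $(\hat b_j,\hat v_j)\xrightarrow{p}(b_j,v)$ for $j\le k$. With probability tending to one, $\tilde h_j$ and $h_j^*$ are therefore both given by (7), with the same $N$. This $N$ cancels in their ratio, and continuity gives $\tilde h_j/h_j^*\xrightarrow{p}1$. Finally, $n^\alpha h_j^*$ is a positive constant, which gives (b), and Lemma 1 gives (c). □

**Proof of Theorem 2.** We use only (a) and the convergence in probability of each $n^\alpha\tilde h_j$, $j\le k$, to a positive constant. For suitable $0<c_0<c_1$, these imply that with probability tending to one $\tilde{\mathbf H}$ belongs to the family

$$\mathbf H=\mathrm{diag}(n^{-\alpha}a_1,\dots,n^{-\alpha}a_k,h^U,\dots,h^U),\qquad \mathbf a\in[c_0,c_1]^k. \tag{14}$$

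By (W), all these windows lie in the cube for large $n$. In the notation of Appendix B,

$$\hat m(\mathbf x;\mathbf H)=\mathbf e_1^T\mathbf S^{-1}\,\delta^2\sum_i(K\mathbf z)(\mathbf U_i)Y_i.$$

Apply Lemma 4 to the entries of $\mathbf S$ and of this sum. Since $\int K\mathbf z\mathbf z^T=\mathrm{diag}(1,\mu_2\mathbf I_d)$, we obtain, uniformly over (14),

$$\hat m(\mathbf x;\mathbf H)=\int K(\mathbf u)m(\mathbf x+\mathbf H\mathbf u)\,d\mathbf u+O_p(n^{-2\alpha}).$$

The function $m$ is affine in each of its last $d-k$ variables, and $K$ is even. Integrating out $u_{k+1},\dots,u_d$ one at a time therefore amounts to setting them to zero. In the remaining variables, the linear Taylor term integrates to zero and the remainder is $O(n^{-2\alpha})$. Thus the integral is $m(\mathbf x)+O(n^{-2\alpha})$, uniformly over (14). □

**Proof of Theorem 3.** Under (W), the expansions (13) hold for $g_n\equiv h^U$. As before, $P(j\in\hat C)$ tends to one if $\zeta_j\ne0$ and to zero if $\zeta_j=0$. Lemma 3 then gives (a). It also follows that (b) fails if $\zeta_j=0$ for some $j\le k$.

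Suppose that $\zeta_j\ne0$ for all $j\le k$, so that $P(\hat C=C)\to1$. On this event, either the default $h^U\mathbf I_d$ is returned, or (7) gives

$$\prod_{j\le k}n^\alpha\tilde h_j=(c'+o_p(1))\prod_{j\le k}|\hat b_j|^{-2\alpha}$$

with a constant $c'>0$. If some $\beta_j$, $j\le k$, is zero, the left side diverges in probability in either case, and (b) fails. If none is zero, continuity of (7) gives (12). Then (b) holds and the proof of Theorem 2 applies.

For part 3, note that (c) implies (b), and hence (12). The product of the limits in (12) is $(q_1\cdots q_k)^{4\alpha}$. So all the limits equal one if and only if every $q_j$ equals one. □

## B. Lemmas

**Proof of Lemma 1.** By (6), $|b_j|h_j^2/v_j$ does not depend on $j$, so $h_j=\tau p_j$ for some $\tau>0$. Each equation then reads $4N\tau^{4+k}(\sum_iv_i)(\prod_ip_i)=1$, which is (7).

A positive solution of (5) forces every $b_j$ to have the sign of $\sum_ib_ih_i^2$. With mixed signs there is therefore no stationary point and no minimiser. With a common sign, (3) tends to infinity as $\mathbf h$ leaves the compact subsets of $(0,\infty)^k$. A minimiser then exists, and it solves (5), which coincides with (6) for $v_j=v$. □

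For a deterministic sequence $\mathbf H$ whose windows lie in the cube, write

$$\delta=(n|\mathbf H|)^{-1/2},\qquad \mathbf U_i=\mathbf H^{-1}(\mathbf X_i-\mathbf x),\qquad \mathbf z(\mathbf u)=(1,\mathbf u^T)^T.$$

Let $\varphi$ be bounded and zero outside $Q$, and let $\xi_i$ stand for $1$, $Y_i$ or $|Y_i|$. Then

$$\delta^2\sum_i\varphi(\mathbf U_i)\xi_i=\int\varphi(\mathbf u)\,E(\xi_1\mid\mathbf X_1=\mathbf x+\mathbf H\mathbf u)\,d\mathbf u+O_p(\delta). \tag{15}$$

Indeed, the integral is the mean of the left side. The variance is $O(\delta^4n|\mathbf H|)=O(\delta^2)$, because $E(\xi_1^2\mid\mathbf X_1)$ is bounded and $P(\mathbf U_1\in Q)=(2R)^d|\mathbf H|$. Chebyshev's inequality gives (15).

We also put $K_j(\mathbf u)=w_1(u_j)\prod_{i\ne j}K(u_i)$ and

$$\mathbf S=\delta^2\sum_i(K\mathbf z\mathbf z^T)(\mathbf U_i),\qquad \mathbf S_j=\delta^2\sum_i(K_j\mathbf z\mathbf z^T)(\mathbf U_i).$$

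By (9), $\int K_j^2>0$.

**Lemma 2.** *Assume (A1), (A2) and (A4). If the windows lie in the cube and $\delta\to0$, then*

$$\begin{aligned}
\boldsymbol\ell^T\mathbf Y&=\int K(\mathbf u)m(\mathbf x+\mathbf H\mathbf u)\,d\mathbf u+O_p(\delta), &\quad \|\boldsymbol\ell\|^2&=\delta^2\{\rho_0+o_p(1)\},\\
h_j\dot{\boldsymbol\ell}_j^T\mathbf Y&=\int K_j(\mathbf u)m(\mathbf x+\mathbf H\mathbf u)\,d\mathbf u+O_p(\delta), & \|h_j\dot{\boldsymbol\ell}_j\|^2&=\delta^2\Big\{\int K_j^2+o_p(1)\Big\}.
\end{aligned}$$

**Proof.** Almost surely, $h_j\,\partial\mathbf W/\partial h_j$ exists and has diagonal entries $|\mathbf H|^{-1}K_j(\mathbf U_i)$. Differentiate (2), and then rescale the slope columns of $\mathbf\Gamma$ by $\mathbf H^{-1}$, which does not affect the intercept. The $i$th entries of $\boldsymbol\ell$ and $h_j\dot{\boldsymbol\ell}_j$ are $\delta^2\hat K(\mathbf U_i)$ and $\delta^2\hat K_j(\mathbf U_i)$, where

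$$\hat K=\mathbf e_1^T\mathbf S^{-1}\mathbf zK,\qquad \hat K_j=\mathbf e_1^T\mathbf S^{-1}\big(\mathbf zK_j-\mathbf S_j\mathbf S^{-1}\mathbf zK\big).$$

By (15), $\mathbf S=\mathrm{diag}(1,\mu_2\mathbf I_d)+O_p(\delta)$ and $\mathbf S_j=O_p(1)$. Moreover $\mathbf e_1^T\mathbf S_j=O_p(\delta)$, since $\int K_j\mathbf z=\mathbf 0$ by (9) and symmetry. Therefore

$$\sup|\hat K-K|+\sup|\hat K_j-K_j|=O_p(\delta).$$

All four functions vanish outside $Q$, and $\delta^2\sum_i1_Q(\mathbf U_i)(1+|Y_i|)=O_p(1)$ by (15). Replacing $\hat K$ by $K$ thus changes both $\delta^2\sum_i\hat K(\mathbf U_i)Y_i$ and $\delta^2\sum_i\hat K^2(\mathbf U_i)$ by $O_p(\delta)$. The same holds for $\hat K_j$ and $K_j$. Apply (15) to the four resulting sums. □

**Lemma 3.** *Assume (A1)–(A4). For $j>k$, we have $\zeta_j(g)=\beta_j(g)=0$ whenever these are defined. For $j\le k$, we have $\zeta_j(g)\to2b_j$ and $\beta_j(g)\to b_j$ as $g\to0$.*

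**Proof.** An even weight of integral zero annihilates affine functions. Integrating (10) first in $u_j$ proves the claim for $j>k$. For $j\le k$, Taylor's formula in $u_j$ alone gives, uniformly on $Q$,

$$m(\mathbf x+g\mathbf u)=(\text{a function affine in }u_j)+\tfrac12g^2u_j^2\{m_{jj}(\mathbf x)+o(1)\}.$$

Insert this into (10) and use (9). □

The last lemma is not needed for Theorem 1. It allows the final estimator to be evaluated at a random bandwidth. Its proof is the standard Sobolev-type bound of a supremum by integrals of mixed derivatives.

**Lemma 4.** *Assume (A2), (A4) and (W). Let $\varphi(\mathbf u)=\prod_j\varphi_j(u_j)$, where each $\varphi_j$ is Lipschitz on $\mathbb R$ and zero outside $[-R,R]$. Then the remainder in (15) is $O_p(n^{-2\alpha})$ uniformly over the family (14).*

**Proof.** For $k=0$ this is (15). Otherwise, let $\nu$ be Lebesgue measure on $[c_0,c_1]$ plus a unit mass at $c_0$. The fundamental theorem of calculus gives

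$$\varphi_j(y/a)=\int_{[c_0,a]}\psi_j(y,t)\,\nu(dt),$$

where $\psi_j(y,c_0)=\varphi_j(y/c_0)$ and $\psi_j(y,t)=-yt^{-2}\varphi_j'(y/t)$ for $t>c_0$. We set $\varphi_j'=0$ where the derivative does not exist. Each $\psi_j$ is bounded and vanishes for $|y|>Rc_1$.

Take $y=n^\alpha(X_i(j)-x_j)$ and multiply these identities over $j\le k$. By Fubini's theorem,

$$D(\mathbf a):=\sum_i\big\{\varphi(\mathbf U_i)\xi_i-E[\varphi(\mathbf U_i)\xi_i]\big\}=\int_{\prod_j[c_0,a_j]}\{F(\mathbf t)-EF(\mathbf t)\}\,\nu^{\otimes k}(d\mathbf t),$$

where

$$F(\mathbf t)=\sum_i\xi_i\prod_{j\le k}\psi_j\big(n^\alpha(X_i(j)-x_j),t_j\big)\prod_{j>k}\varphi_j\Big(\frac{X_i(j)-x_j}{h^U}\Big).$$

Each summand is bounded by a constant times $|\xi_i|$, and it vanishes unless $\mathbf X_i$ lies in a set of probability $O(n^{-k\alpha})$. Hence $\mathrm{Var}\,F(\mathbf t)=O(n^{1-k\alpha})=O(n^{4\alpha})$, uniformly in $\mathbf t$. It follows that

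$$E\sup_{\mathbf a}|D(\mathbf a)|\le\int_{[c_0,c_1]^k}\sqrt{\mathrm{Var}\,F(\mathbf t)}\;\nu^{\otimes k}(d\mathbf t)=O(n^{2\alpha}).$$

The remainder in (15) is $\delta^2D(\mathbf a)$, and $\delta^2=O(n^{-4\alpha})$ uniformly over (14). Markov's inequality finishes the proof. □
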